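\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\oi}{\bar{\imath}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{Response Times of Parallel Real-Time Tasks Are NP-Hard to Approximate within $n^{1-\varepsilon}$ under Every Work-Conserving Locking Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Locks can be used in a hard real-time system only if the delays they cause can be bounded. For parallel tasks modeled as DAGs, it has been open how much precision a blocking analysis can gain from the concrete graph. This paper shows that, unless P\,=\,NP, a polynomial-time analysis gains almost nothing in the worst case, even without nested critical sections. For two tasks with $n$ vertices in total, $n/2$ resources and $n$ processors each, the worst-case response time is NP-hard to approximate within $n^{1-\varepsilon}$ under \emph{every} work-conserving locking protocol. Adding up all execution times already achieves the factor $n$ on these systems. For one task on $m$ processors under DPCP-p with FIFO lock queues, the threshold is exactly the trivial factor $m$, for every fixed $m\geq2$. This holds with $m$ resources and unit-length critical sections, and also for series-parallel DAGs if the number of resources is unrestricted. Without any complexity assumption, every bound that is convex in the critical-section lengths loses a factor $\Omega(n)$ on some two-task systems.
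\end{abstract}

\section{Introduction}
Federated scheduling~\cite{Li14} gives each heavy parallel task its own cluster of processors. Much of its appeal lies in its analysis. For a task without locks, Graham's bound~\cite{Graham69} needs only the total work and the longest path, and it is within a factor of two of the true worst-case response time.

With locks, the analysis must also account for blocking. The first analyses for parallel tasks~\cite{Dinh18,Jiang19,Jiang20} describe a task by a few summary parameters. Yang et al.~\cite{Yang20} extended the Distributed Priority Ceiling Protocol~\cite{Rajkumar88} to parallel tasks. Their analysis of the resulting protocol, DPCP-p, uses the requests of each vertex and enumerates all paths of the graph, and this information paid off in their experiments. They left open how to obtain a more precise analysis from the concrete graph, and whether blocking analysis by linear programming~\cite{Brandenburg13} carries over. Jiang et al.~\cite{Jiang20} likewise proposed to study models that give the position of each request.

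This paper determines how precise such an analysis can be in the worst case. We compare a computed bound with the true worst-case response time under the \emph{same} protocol, so only the pessimism of the analysis is measured. The closest earlier results prove NP-hardness of exact blocking analysis for nested locks~\cite{Wieder14}, and of evaluating a particular path-based bound~\cite{Han18}. Our critical sections are never nested, and the hardness we prove reaches the ratio of the trivial analysis that adds up all execution times.

The main result concerns two tasks with $n$ vertices in total, linearly many resources, and $n$ processors each. Their worst-case response time is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem~\ref{thm:universal}). One reduction covers all work-conserving protocols. The queue order is arbitrary, and requests may spin, suspend or run remotely. It does not help to know the exact sequence of requests in each vertex. The same construction shows unconditionally that a linear or integer program of any size loses a factor $n/16$ if the critical-section lengths enter only its objective (Theorem~\ref{thm:convex}).

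For small platforms, we consider one task on $m$ processors under DPCP-p with First In First Out (FIFO) lock queues. It is NP-hard to tell whether the task always achieves almost perfect speedup or can run almost sequentially. This holds with $m$ resources and unit-length critical sections, for every fixed $m\geq2$ and also for $m$ polynomial in $n$ (Theorem~\ref{thm:fifo}). For fixed $m$ and an unrestricted number of resources, it holds for series-parallel graphs as well. There, the path-enumeration bound of~\cite{Yang20} is equally hard to approximate (Theorem~\ref{thm:sp}).

\section{System Model and Terminologies}
\label{sec:model}
We use the task model of~\cite{Yang20}. Our systems have only one or two tasks, so we write $n$ for the total number of vertices. The number of resources is $n_r$.

\noindent\textbf{Parallel Tasks.}
A task $\tau_i$ releases jobs at least $T_i$ time units apart, each with relative deadline $D_i\leq T_i$. A job executes the vertices of a Directed Acyclic Graph (DAG). A vertex is \emph{pending} from the time its job is released and all its predecessors are finished, until it finishes. A \emph{complete path} leads from a source to a sink. A DAG has \emph{two layers} if no path has more than two vertices.

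\noindent\textbf{Shared Resources.}
A vertex $v$ of $\tau_i$ executes non-critical code for at most $C'_v$ time units. It issues at most $N_{v,q}$ requests to resource $\ell_q$, each for a critical section of length at most $L_{i,q}$. Critical sections on one resource are mutually exclusive, and none are nested. The Worst-Case Execution Time (WCET) of $v$ is $C_v=C'_v+\sum_qN_{v,q}L_{i,q}$. The sum over the vertices of $\tau_i$ is $C_i$, and $\tau_i$ is \emph{heavy} if $C_i>D_i$.

A \emph{behavior} specifies, within these bounds, the segments that each vertex actually executes and their lengths. A vertex that executes nothing is \emph{empty} in that behavior. In the more restrictive \emph{straight-line} model, each vertex always executes one given sequence of segments, and only their lengths vary.

\noindent\textbf{Scheduling.}
Task $\tau_i$ has $m_i$ dedicated processors. A pending vertex is \emph{waiting} if it has a request that is not yet granted, and \emph{runnable} otherwise. A vertex also counts as executing while a remote agent runs its critical section. An executing or spinning vertex occupies one processor, and any other vertex occupies none. A schedule is \emph{suspension-based} if no vertex spins. It is \emph{work-conserving} if the following two conditions hold at all times.
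\begin{itemize}
\item[(W1)] A resource with a waiting request is locked.
\item[(W2)] If a runnable vertex of $\tau_i$ is not executing, then all $m_i$ processors of $\tau_i$ are occupied.
\end{itemize}
When measuring time, we ignore the finitely many instants at which the state changes.

A platform is \emph{ample} if $m_i\geq\max(n,n_r)$ for all $i$. A \emph{protocol} includes the processor scheduler, and we call it work-conserving if its schedules on ample platforms are. It may be nondeterministic or clairvoyant. Ordinary spin locks and semaphores qualify under any queue order. So does DPCP-p: on an ample platform, its worst-fit heuristic places each global resource on a separate processor, and the ceiling rule reduces to mutual exclusion.

\noindent\textbf{Precision of an Analysis.}
Fix a protocol. The Worst-Case Response Time (WCRT) $R_i$ is the supremum of the response times of $\tau_i$ over all releases, all behaviors, and all schedules that the protocol can produce. Let $R=\max_iR_i$. An analysis has \emph{ratio} $\alpha$ if it returns a value in $[R,\alpha R]$.

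A schedulability test may accept only systems that meet all deadlines under the protocol. It has \emph{speed factor} $s\geq1$ if it accepts, at speed $s$, every system that meets all deadlines under the same protocol at speed~1.

We begin with the trivial analysis. A \emph{busy interval} is a maximal interval in which some job is unfinished.

\begin{lemma}
\label{lem:trivial}
Let $C=\sum_iC_i$, and let all periods exceed $C$. Consider work-conserving schedules of (i) tasks on an ample platform, or (ii) one task on $m$ processors without spinning. A busy interval contains at most one job of each task, and some vertex executes at each of its times. In case (i), every runnable vertex executes, and $C/n\leq R\leq C$. In case (ii), $C/m\leq R\leq C$.
\end{lemma}
\begin{proof}
In the first $\min_iT_i$ time units of a busy interval, each task releases at most one job. Some vertex is pending, and by (W1) either it or the holder of the resource it waits for is runnable. In case (i), the vertices other than a given one occupy at most $n-1$ processors, so every runnable vertex executes by (W2). In case (ii), some vertex executes by (W2). The interval therefore ends within $C$ time units. For the lower bounds, let every vertex take its WCET. Some vertex then takes at least $C/n$, and in case (ii) the work $C$ is done on $m$ processors.
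\end{proof}

\section{Inter-Task Blocking under Arbitrary Protocols}
\label{sec:universal}

\begin{theorem}
\label{thm:universal}
Fix $\varepsilon\in(0,1)$. Consider two heavy tasks with two-layer DAGs, $n$ vertices in total, $n/2$ resources, $m_1=m_2=n$, a common deadline $D$, and periods larger than $C_1+C_2$. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(a)] Two jobs released together have a behavior for which both response times exceed $n^{1-\varepsilon}D$ in every work-conserving schedule.
\item[(b)] For all releases and behaviors, every response time is at most $D$ in every work-conserving schedule.
\end{itemize}
This holds with polynomially bounded integer parameters, both in the general model and in the straight-line model.
\end{theorem}

Neither case refers to a particular protocol. The proof uses two kinds of vertices. A \emph{gate} holds a resource for a long time, and a \emph{probe} makes short requests. A gate of one task blocks the probes of the other task. These probes hold back their own successor gates, which later block the probes of the first task. The DAG determines how long this exchange can continue.

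\subsection{The Construction}
Let $U$ be an ordered set of $p$ elements, and let $F\subseteq U\times U$ be a reflexive relation. For $i\in\{1,2\}$, write $\oi=3-i$. The system $\mathcal S(F,K_1,K_2)$ has a resource $\ell_{i,u}$ for each $i$ and each $u\in U$. For each $u\in U$, task $\tau_i$ has two vertices.
\begin{itemize}
\item The gate $y_{i,u}$ is one critical section on $\ell_{i,u}$ with WCET $K_i$.
\item The probe $x_{i,u}$ begins with a non-critical segment. Then, for each $u'<u$ in increasing order, it executes a non-critical segment followed by a critical section on $\ell_{\oi,u'}$. Each of its segments has WCET 1.
\end{itemize}
There is an edge from $x_{i,u'}$ to $y_{i,u}$ if $(u',u)\in F$. Each task has a single length bound per resource, as the model requires. We have $n=4p$ and $n_r=2p$, and each probe has WCET at most $2p-1$. We set $m_1=m_2=n$ and take periods larger than $C_1+C_2$. Thus case (i) of Lemma~\ref{lem:trivial} applies.

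Two parameters of $F$ control the WCRT. A set $I\subseteq U$ is \emph{free} if $F$ contains no pair of distinct elements of $I$. The \emph{spread} $\beta(F)$ is the maximum, over all $f:U\to\mathbb R$, of the number of distinct values among
\begin{equation}
\label{eq:spread}
\max\{f(u') : (u',u)\in F\},\qquad u\in U.
\end{equation}

\subsection{Bounds on the Response Time}

\begin{lemma}
\label{lem:slow}
Let $K\geq2$, and let $I$ be a nonempty free set. Two jobs of $\mathcal S(F,K,K)$ released at time 0 have a straight-line behavior for which both finish after time $|I|K$ in every work-conserving schedule.
\end{lemma}
\begin{proof}
Write $I=\{u_1<\dots<u_b\}$, and call the vertices indexed by $I$ \emph{selected}. The selected gates take time $K$. All other critical sections are \emph{brief}: their lengths are positive and add up, over both jobs, to some $\theta<1/p$. A selected probe $x_{i,u_h}$ spends one time unit in its initial segment, and one time unit before its request to $\ell_{\oi,u_j}$ for each $j<h$. All other non-critical segments have length 0.

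No selected gate starts before time 1. Until then, an unfinished unselected probe is executing a brief section or waiting for one. It therefore finishes by time $\theta<1$. Since $I$ is free, $y_{i,u_j}$ becomes pending exactly when $x_{i,u_j}$ finishes.

Let $t_j=1+(j-1)K$. The selected probes \emph{start round 1} when their initial segments end. For $h\geq j>1$, probe $x_{i,u_h}$ \emph{starts round $j$} when $y_{\oi,u_{j-1}}$ unlocks its resource. We claim that round $j$ starts in $[t_j,t_j+(j-1)\theta]$, and that for $j>1$ the probe is then waiting for that resource. The claim holds for $j=1$. Assume it for $j$ and both tasks.

After starting round $j$, probe $x_{i,u_j}$ executes and waits for brief sections only. Its gate $y_{i,u_j}$ can also wait for brief sections only. Hence, for both $i$, this gate acquires its resource in $[t_j,t_j+j\theta]$ and unlocks it in $[t_{j+1},t_{j+1}+j\theta]$.

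Now let $h>j$. Before requesting $\ell_{\oi,u_j}$, probe $x_{i,u_h}$ executes and waits for brief sections, and spends one unit in non-critical code. So it issues the request in $[t_j+1,t_j+1+j\theta]$. Since $j\theta<1$ and $K\geq2$, gate $y_{\oi,u_j}$ holds the resource throughout this interval. The probe must wait until the gate unlocks it, which proves the claim for $j+1$.

It follows that both gates $y_{i,u_b}$ finish no earlier than $t_{b+1}>bK$.
\end{proof}

\begin{lemma}
\label{lem:fast}
In every work-conserving schedule of $\mathcal S(F,K,K)$, every response time is at most $2\beta(F)K+4p^2$.
\end{lemma}
\begin{proof}
We bound the length of a busy interval. Call a time \emph{clean} if no probe executes. The other times add up to at most $4p^2$. At a clean time every pending gate executes, since its resource is otherwise used only by probes, and a probe holding it would be executing.

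The gates of one job become pending at no more than $\beta(F)$ distinct times. This follows from (\ref{eq:spread}), with $f$ giving the finishing times of the probes. Gates that become pending together are all finished after $K$ units of clean time. Some gate executes at each clean time, and the interval contains at most two jobs. Thus the clean times add up to at most $2\beta(F)K$.
\end{proof}

\subsection{The Reduction}
We need a relation that has either a large free set or a small spread. Let $\alpha(H)$ be the independence number of a graph $H$.

\begin{fact}[Zuckerman~\cite{Zuckerman07}]
\label{fact:is}
For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\alpha(H)\geq N^{1-\gamma}$ from $\alpha(H)\leq N^{\gamma}$ for graphs $H$ with $N$ vertices.
\end{fact}

The next lemma is a variant of the product inequality for semi-induced matchings of Chalermsook et al.~\cite{Chalermsook13}. We give a direct proof.

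\begin{lemma}
\label{lem:product}
Let $H$ have $N$ vertices, and let $U=V(H)^k$. Let $(x,u)\in F$ if $x=u$, or if $x_t$ is adjacent to $u_t$ for some coordinate $t$. Then $F$ has a free set of size $\alpha(H)^k$, and $\beta(F)\leq\alpha(H)^k+kN$.
\end{lemma}
\begin{proof}
The $k$th power of an independent set is free. To bound the spread, fix $f$ and list $U$ by non-increasing $f$. The \emph{leader} of $u$ is the first $x$ in the list with $(x,u)\in F$. It attains the maximum in (\ref{eq:spread}), so it suffices to count the leaders.

Call $x$ \emph{new} if, for some $t$, no earlier tuple has $t$th coordinate $x_t$. At most $kN$ tuples are new. Let $x$ be the leader of $u$, and suppose that $x$ is not new. If $x_t$ were adjacent to $u_t$, an earlier tuple with the same $t$th coordinate would also be related to $u$. Hence $u=x$. As $x$ is its own leader, no earlier tuple is adjacent to $x$ in any coordinate.

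Consequently, for each $t$, the $t$th coordinates of the leaders that are not new form an independent set. There are at most $\alpha(H)^k$ such leaders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix an integer $k>2/\varepsilon$, and apply Fact~\ref{fact:is} with $\gamma=1/k$. Take $F$ from Lemma~\ref{lem:product}, so $p=N^k$. Build $\mathcal S(F,K,K)$ with $K=4p^2$, $D=3(k+1)NK$ and periods $C_1+C_2+1$. For large $N$ we have $C_i\geq pK>D$, so both tasks are heavy.

If $\alpha(H)\leq N^{1/k}$, then $\beta(F)\leq(k+1)N$, and Lemma~\ref{lem:fast} gives case (b). If $\alpha(H)\geq N^{1-1/k}$, there is a free set of size at least $p/N$. By Lemma~\ref{lem:slow}, both response times can then exceed
\[
\frac{pK}{N}=\frac{p^{1-2/k}}{3(k+1)}\,D .
\]
For large $N$ this is at least $(4p)^{1-\varepsilon}D$, which gives case (a).
\end{proof}

\begin{corollary}
\label{cor:universal}
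Fix any work-conserving protocol and any $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time analysis has ratio $n^{1-\varepsilon}$ on the systems of Theorem~\ref{thm:universal}, and no polynomial-time test has speed factor $n^{1-\varepsilon}$. The bound $C_1+C_2$ has ratio $n$ on these systems.
\end{corollary}
\begin{proof}
Let $s=n^{1-\varepsilon}$. An analysis with ratio $s$ returns at most $sD$ in case (b) and more than $sD$ in case (a). A test with speed factor $s$ accepts case (b) at speed $s$. It must reject case (a) at that speed, because Lemma~\ref{lem:slow} remains valid when all execution times are divided by $s$. The last statement is Lemma~\ref{lem:trivial}.
\end{proof}

\subsection{Bounds from Linear Programs}
The analysis in~\cite{Brandenburg13} maximizes a sum of critical-section lengths, weighted by blocking fractions. Once the numbers of overlapping jobs are fixed, the lengths appear only in the objective. The optimum of such a program is a maximum of affine functions of the lengths, so it is convex in them. This remains true if one adds integer variables, or any number of constraints that describe the DAG.

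\begin{theorem}
\label{thm:convex}
Fix any work-conserving protocol. Let $F$ be the identity relation on $p=n/4$ elements, let $K=4p^2$, and fix periods larger than $2pK+4p^2$. Suppose that $B(K_1,K_2)$ is convex on $[1,K]^2$ and bounds $R_1$ from above in $\mathcal S(F,K_1,K_2)$. Then $B>(n/16)R_1$ at $(K,1)$ or at $(1,K)$.
\end{theorem}
\begin{proof}
Consider a busy interval of $\mathcal S(F,K,1)$. Call a time clean if only gates of $\tau_1$ execute. The other times add up to at most $2p(2p-1)+p\leq K$.

At a clean time, no probe of $\tau_1$ is pending. Otherwise that probe, another probe of $\tau_1$, or a gate of $\tau_2$ would be executing. So all unfinished gates of $\tau_1$ are pending, and all of them execute. The clean times thus add up to at most $K$. Hence $R\leq2K$ at $(K,1)$, and by symmetry at $(1,K)$.

The midpoint of these two points has $K_1=K_2=(K+1)/2$. Since $U$ is free, Lemma~\ref{lem:slow} gives $B\geq R_1>pK/2$ there. By convexity, $B>pK/2=(n/16)\cdot2K$ at one of the endpoints.
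\end{proof}

\section{Intra-Task Blocking under DPCP-p}
\label{sec:fifo}
We now consider one task on $m$ processors and omit the task index. Its period exceeds $C$, and all resources are local. We call it a \emph{unit task} if $L_q=1$ for all resources and $C'_v=0$ for all vertices.

\subsection{Locking Rules}
DPCP-p does not prescribe which waiting vertex receives a local resource. If we choose the one that has waited longest, its rules for local resources are as follows.

\textbf{Rule 1.} A vertex joins the tail of the ready queue when it becomes pending and whenever it completes a critical section. Simultaneous arrivals are ordered arbitrarily.

\textbf{Rule 2.} Lock holders are scheduled first. The remaining processors serve the ready queue in FIFO order.

\textbf{Rule 3.} Waiting vertices suspend, and each resource is granted in the order of the requests. Requests issued at the same instant keep the order that their vertices had in the ready queue.

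We call a schedule that obeys these rules a \emph{FIFO schedule}. It is suspension-based and work-conserving. In a unit task, a vertex that leaves the ready queue immediately issues its next request or finishes.

For $\varepsilon\in(0,1)$, let $\textsc{Gap}(m,\varepsilon)$ be the problem of distinguishing the following two cases for a task on $m$ processors.
\begin{itemize}
\item[(a)] For some behavior, every FIFO schedule has response time at least $(1-\varepsilon)C$.
\item[(b)] For every behavior, every suspension-based work-conserving schedule has response time at most $(1+\varepsilon)C/m$.
\end{itemize}

\begin{theorem}
\label{thm:fifo}
For every $\varepsilon\in(0,1/3)$ and every fixed $m\geq2$, $\textsc{Gap}(m,\varepsilon)$ is NP-hard for two-layer unit tasks with $m$ resources. It is also NP-hard for such tasks when $m$ is part of the input and $m\geq n^{\delta}$, where $\delta>0$ is an absolute constant.
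\end{theorem}

By Lemma~\ref{lem:trivial}, the bound $C$ has ratio $m$, and the test $C\leq D$ has speed factor $m$. For fixed $m$, Theorem~\ref{thm:fifo} excludes every smaller constant for both, unless $\mathrm P=\mathrm{NP}$. To see this, take $D=(1+\varepsilon)C/m$ and argue as in Corollary~\ref{cor:universal}. The same conclusion holds if the lock order is left unspecified, since the FIFO schedules are then among the possible ones.

\subsection{Sequential Executions}
A unit task has no long critical sections, so we replace each by a convoy. From now on, a \emph{gate on $\ell_q$} is a set of $K$ sinks that have the same predecessors. Each of them has a single request, which is to $\ell_q$. All vertices outside the gates are \emph{probes}.

A \emph{relay of length $k$} consists of resources $\ell_{q_0},\dots,\ell_{q_k}$ with $q_j\neq q_{j+1}$, distinct gates $Y_1,\dots,Y_k$ with $Y_h$ on $\ell_{q_h}$, and a \emph{chain} of probes $z_{h,0},\dots,z_{h,h-1}$ for each $h$. We require three properties.
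\begin{itemize}
\item[(R1)] Each probe of chain $h$ equals the next one or is an ancestor of it, and $z_{h,h-1}$ is an ancestor of $Y_h$.
\item[(R2)] No probe of another chain is an ancestor of $Y_h$.
\item[(R3)] The request bounds allow $z_{h,j}$ two requests to $\ell_{q_j}$, for all $j<h$ together.
\end{itemize}

\begin{lemma}
\label{lem:relay}
Suppose that a unit task has a relay of length $k$, and $K>2k$. Then it has a behavior for which every FIFO schedule on two or more processors has response time at least $kK$.
\end{lemma}
\begin{proof}
In \emph{round} $j<h-1$, probe $z_{h,j}$ requests $\ell_{q_j}$ twice. In round $h-1$, probe $z_{h,h-1}$ requests $\ell_{q_{h-1}}$ once. The vertices of $Y_1,\dots,Y_k$ issue their requests. All critical sections have length 1, and all other vertices are empty. By (R2), the only nonempty ancestors of $Y_h$ belong to chain $h$.

We find times $t_0=0$ and $t_{j+1}\geq t_j+K$ with the following property. At $t_j$, the requests of $Y_1,\dots,Y_j$ are complete, and the outstanding requests are exactly the first round-$j$ requests of the chains $h>j$. At time 0 only $\ell_{q_0}$ can be requested. A processor is therefore available to empty the ready queue, and the property holds for $j=0$.

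Assume the property at $t_j$, where $j<k$. Let $s$ be the time at which the single round-$j$ request of chain $j+1$ completes. The second round-$j$ requests of the other chains are queued behind it, so they complete after $s$. Until $Y_{j+1}$ becomes pending, only $\ell_{q_j}$ is requested, and a processor is available for the ready queue. Hence the remaining ancestors of $Y_{j+1}$ finish at time $s$, and $Y_{j+1}$ joins the ready queue at time $s$.

Every chain $h>j+1$ passes through the ready queue after its second round-$j$ request, and thus after time $s$. By Rules 2 and 3, its first request of round $j+1$ is queued behind all $K$ requests of $Y_{j+1}$. Let $t_{j+1}\geq s+K$ be the time at which the last of these $K$ requests completes.

It remains to show that all chains $h>j+1$ have issued that request by $t_{j+1}$. During $[s,t_{j+1})$, only $\ell_{q_j}$ and $\ell_{q_{j+1}}$ can be locked, so their holders always execute. Resource $\ell_{q_j}$ serves only round-$j$ requests, which take at most $2k<K$ time units. It is therefore free during part of the interval. A processor is then available, so the ready queue is empty and each chain $h>j+1$ has an outstanding request. This request is not to $\ell_{q_j}$, so it is the first request of round $j+1$.

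This proves the property at $t_{j+1}$. Finally, $t_k\geq kK$.
\end{proof}

\subsection{Parallel Executions}
Suppose that a unit task has $m$ resources and that its gates form $g$ \emph{groups}, each with one gate on every resource. In a given schedule, a group is \emph{joint} if all its vertices become pending at the same time, and \emph{split} otherwise. Let $S$ be the total WCET of the probes.

\begin{lemma}
\label{lem:joint}
A suspension-based work-conserving schedule on $m$ processors with $g'$ split groups has response time at most $gK+g'mK+S$.
\end{lemma}
\begin{proof}
Call a time clean if only vertices of joint groups execute. The other times add up to at most $g'mK+S$. Let $W_q$ be the remaining actual work of the pending vertices that use $\ell_q$ and belong to joint groups.

We claim that $W_q$ decreases at rate 1 at every clean time with $W_q>0$. Suppose not. Then no vertex executes on $\ell_q$. The executing vertices hold distinct resources, so there are fewer than $m$ of them. By (W2), every runnable vertex executes. But a vertex that contributes to $W_q$ is runnable, or by (W1) waits for a runnable holder of $\ell_q$. Either way some vertex executes on $\ell_q$, a contradiction.

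Consider a reference server that receives $K$ units of work whenever a joint group becomes pending, and that works at rate 1 at clean times only. Each $W_q$ increases at the same instants, by at most $K$. By the claim, $W_q$ never exceeds the backlog of this server. At each clean time before the job ends, some $W_q$ is positive, so the server is working. It receives at most $gK$ units in total.
\end{proof}

\subsection{The Reduction}
To reach the factor $m$, one case needs a relay through almost all gates. In the other, the fraction of split groups must be $o(1/m)$ in every schedule. Lemma~\ref{lem:product} gives too short a relay, so we use constraint satisfaction instead.

\begin{fact}[Dinur et al.~\cite{Dinur11}; see {\cite[Corollary~1.6]{Dinur15}} with parameter $1/2$]
\label{fact:pcp}
There is a constant $\gamma>0$ with the following property. A SAT instance of size $N$ can be transformed in polynomial time into a list $\Psi$ of constraints, each on at most $d=\Theta(\sqrt{\log N})$ variables over an alphabet $\Sigma$ of size $2^{O(\sqrt{\log N})}$. If the instance is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a fraction $N^{-\gamma}$ of them.
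\end{fact}

Write $\var(\psi)$ for the variables of $\psi\in\Psi$. Since $|\Sigma|^d=N^{O(1)}$, the satisfying assignments of each constraint can be listed. Let $r$ be the largest power of two with $r^{3d}\leq N^{\gamma}$. For large $N$,
\begin{equation}
\label{eq:r}
r=2^{\Theta(\sqrt{\log N})},\qquad r^d\geq 2^{-d}N^{\gamma/3}\geq N^{\gamma/4}.
\end{equation}

\begin{lemma}
\label{lem:hash}
A list $\mathcal A$ of subsets of $\Sigma$ can be built in polynomial time such that a uniformly random $A\in\mathcal A$ satisfies
\begin{itemize}
\item[(i)] $\Pr[\sigma\in A]\leq d/r$ for each $\sigma\in\Sigma$;
\item[(ii)] $\Pr[A\cap\Lambda=\emptyset]\leq r^{-d}$ for each $\Lambda\subseteq\Sigma$ with $|\Lambda|=r^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Embed $\Sigma$ in the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\geq\max(|\Sigma|,r)$. Fix $Z\subseteq\mathbb F$ of size $|\mathbb F|/r$. For uniformly random $b_0,b_1\in\mathbb F$, the events $b_1\sigma+b_0\in Z$ have probability $1/r$ and are pairwise independent. The number of them that occur for $\sigma\in\Lambda$ has mean $r$ and variance at most $r$. By Chebyshev's inequality, it is zero with probability at most $1/r$.

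Let $A$ be the union of $d$ independent copies of $\{\sigma:b_1\sigma+b_0\in Z\}$. Then (i) and (ii) hold. Let $\mathcal A$ list the outcomes of all $|\mathbb F|^{2d}=N^{O(1)}$ choices.
\end{proof}

Let $2\leq m\leq N^{\gamma/5}$. Repeated entries of $\Psi$ and $\mathcal A$ are treated as distinct. The unit task has $g=|\Psi||\mathcal A|$ groups and is built as follows.
\begin{itemize}
\item Each pair $(\psi,A)\in\Psi\times\mathcal A$ is a group, with one gate on each of $\ell_1,\dots,\ell_m$.
\item For each gate of $(\psi,A)$ and each satisfying assignment $a$ of $\psi$, there is a probe that \emph{carries} $a$. It is a \emph{private} predecessor of that gate, and it may request each resource $2g$ times.
\item A probe that carries $a$ is a \emph{shared} predecessor of all gates of a group $(\psi',A')$ if $a$ gives some variable of $\psi'$ a value in $A'$.
\end{itemize}
Let $K=S+2gm+1$. The DAG has two layers and size $N^{O(1)}$, and
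\begin{equation}
\label{eq:work}
gmK\leq C\leq(gm+1)K.
\end{equation}

\begin{lemma}
\label{lem:complete}
If all constraints can be satisfied, there is a relay of length at least $(1-d^2/r)gm$.
\end{lemma}
\begin{proof}
Let $a^*$ satisfy all constraints. Call $(\psi,A)$ \emph{good} if $a^*(w)\notin A$ for all $w\in\var(\psi)$. By Lemma~\ref{lem:hash}(i), at least $(1-d^2/r)g$ groups are good. List their gates group by group in the order $\ell_1,\dots,\ell_m$, and set $q_0=m$.

The chain of each listed gate repeats one probe, namely its private predecessor that carries the restriction of $a^*$. Thus (R1) holds. Such a probe is not a shared predecessor of any good group, so (R2) holds. Each resource occurs in at most $g$ rounds, so (R3) holds.
\end{proof}

\begin{lemma}
\label{lem:sound}
If no assignment satisfies more than a fraction $N^{-\gamma}$ of the constraints, then every schedule has at most $(d+1)r^{-d}g$ split groups.
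\end{lemma}
\begin{proof}
Fix a schedule, and list the probes by non-increasing finishing time. For each variable $w$, let $\Lambda_w$ consist of the first $r^2$ distinct values that the probes in this list give to $w$. If there are fewer, take all of them.

Call $\psi$ \emph{covered} if it has a satisfying assignment $a$ with $a(w)\in\Lambda_w$ for all $w\in\var(\psi)$. Choose a value independently and uniformly from each nonempty $\Lambda_w$. This satisfies each covered constraint with probability at least $r^{-2d}$. Hence the fraction of covered constraints is at most $r^{2d}N^{-\gamma}\leq r^{-d}$.

Let $(\psi,A)$ be split, with $\psi$ not covered. Some private predecessor $x$ of one of its gates finishes strictly later than all shared predecessors of the group. Let $x$ carry $a$. As $\psi$ is not covered, $a(w)\notin\Lambda_w$ for some $w\in\var(\psi)$. Thus $|\Lambda_w|=r^2$, and each value in $\Lambda_w$ is given to $w$ by a probe that finishes no earlier than $x$. None of these probes is a shared predecessor of the group. Therefore $A\cap\Lambda_w=\emptyset$.

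The sets $\Lambda_w$ are fixed by the schedule. By Lemma~\ref{lem:hash}(ii), each uncovered $\psi$ therefore has split groups for at most a fraction $dr^{-d}$ of the sets $A$. Adding the covered constraints proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fifo}]
As $N$ grows, $d^2/r\to0$ and $g\to\infty$. Suppose that the SAT instance is satisfiable. Since $K>2gm$, Lemmas~\ref{lem:complete} and~\ref{lem:relay} and Eq.~(\ref{eq:work}) give a behavior with response time $(1-o(1))C$. Otherwise, Lemmas~\ref{lem:sound} and~\ref{lem:joint} bound every response time by
\[
gK\left(1+m(d+1)r^{-d}+1/g\right)\leq(1+o(1))\,C/m,
\]
where we used (\ref{eq:r}), (\ref{eq:work}) and $m\leq N^{\gamma/5}$. This proves the claim for every fixed $m$. For $m=\lfloor N^{\gamma/5}\rfloor$, the size bound $n=N^{O(1)}$ gives $m\geq n^{\delta}$ with an absolute constant $\delta>0$.
\end{proof}

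\section{Series-Parallel Tasks and Path Enumeration}
\label{sec:sp}
The DAGs above are shallow but irregular. We now turn to the precedence structures of nested fork-join programs. A DAG is \emph{series-parallel} if it is built from single vertices by disjoint union and by series composition. The latter adds all edges from the sinks of one DAG to the sources of another.

For one task with local resources, the analysis of~\cite[Theorem~1, Lemmas~4 and~5]{Yang20} returns
\begin{equation}
\label{eq:path}
B^{\mathrm{path}}=\max_{\lambda}\Big\{\mathcal L(\lambda)+\!\!\sum_{q:N^\lambda_q>0}\!\!(N_q-N^\lambda_q)L_q+\frac{C-\mathcal L(\lambda)}{m}\Big\}.
\end{equation}
Here $\lambda$ ranges over the complete paths and $\mathcal L(\lambda)$ is the total WCET of $\lambda$. The terms $N_q$ and $N^\lambda_q$ are the sums of $N_{v,q}$ over the task and over $\lambda$.

This bound holds for every suspension-based work-conserving schedule. To see this, start at a sink that finishes last and repeatedly move to a predecessor that finishes last. At each time, one vertex of the resulting path is pending. It executes, or it waits for an executing holder off the path, or by (W2) all $m$ processors execute vertices off the path. The three terms bound these three kinds of time.

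\begin{theorem}
\label{thm:sp}
For every $\varepsilon\in(0,1/3)$ and every fixed $m\geq2$, $\textsc{Gap}(m,\varepsilon)$ is NP-hard for series-parallel unit tasks with an unrestricted number of resources. For these tasks, $B^{\mathrm{path}}$ is also NP-hard to approximate within any constant smaller than $m$.
\end{theorem}

\subsection{Paths That Visit Many Resources}
A \emph{Label Cover} instance is a bipartite graph with edge set $E$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each $e\in E$. Left vertices take labels in $\Sigma_1$ and right vertices in $\Sigma_2$. An edge $e$ is satisfied if $\pi_e$ maps its left label to its right label.

\begin{fact}[\cite{Arora98,Raz98}]
\label{fact:lc}
For every $s\in(0,1)$, there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable Label Cover instances from those in which every labeling satisfies at most a fraction $s$ of the edges.
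\end{fact}

Maximizing the number of colors on a path in a DAG has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$~\cite{Couetoux17}. We need a version in which the good path visits every color.

\begin{lemma}
\label{lem:colors}
Fix an integer $J\geq3$. For a series-parallel DAG whose vertices are colored from a set of $p\geq J$ colors, it is NP-hard to distinguish whether some complete path visits every color exactly once, or every complete path visits at most $2p/J$ colors.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:lc} with $s=1/(2J^2)$, and delete isolated vertices. We use the set system of Lund and Yannakakis~\cite{Lund94} on $\Omega=E\times\{0,1\}^{\Sigma_2}$. A left vertex with label $a$ has the set of all $(e,\xi)$ such that $e$ is incident to it and $\xi(\pi_e(a))=0$. A right vertex with label $b$ has the set of all $(e,\xi)$ such that $e$ is incident to it and $\xi(b)=1$.

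Represent each set by a directed path whose colors are its elements. For each vertex of the instance, take the disjoint union of the paths of its labels. Compose these unions in series to obtain $Q_1$. The complete paths of $Q_1$ correspond to the labelings, and they have three properties.

(i) The path of a labeling that satisfies all edges visits each color exactly once.

(ii) Every complete path visits a uniformly random color once in expectation, since each endpoint of the random edge contributes $1/2$.

(iii) In the unsatisfiable case, any $j\leq J$ complete paths together miss at least a fraction $\mu=4^{-J}/2$ of the colors. To prove this, call an edge \emph{agreeing} if it is satisfied by one of its $j$ left labels and one of its $j$ right labels. Choosing one of the $j$ labels at random at each vertex shows that at most a fraction $j^2s\leq1/2$ of the edges agree. For any other edge, a random $\xi$ equals 1 on the projected left labels and 0 on the right labels with probability at least $4^{-J}$. The color $(e,\xi)$ is then missed.

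Obtain $Q_{t+1}$ from $Q_t$ by substituting a copy of $Q_1$ for each vertex. If the vertex had color $\omega\in\Omega^t$, prefix all colors of its copy with $\omega$. The result is series-parallel. A complete path of $Q_{t+1}$ consists of a complete path of $Q_t$ and, for each of its vertices, a complete path of $Q_1$.

Choose a constant $\Delta$ with $(1-\mu)^{\Delta}\leq1/J$ and $2^{\Delta}\geq J$. Output $Q_\Delta$, which has polynomial size and $p=|\Omega|^\Delta\geq J$ colors. In the satisfiable case, using (i) at every level gives a path that visits each color exactly once.

In the unsatisfiable case, fix a complete path of $Q_\Delta$, and choose $(\omega_1,\dots,\omega_\Delta)$ uniformly at random. Let $Z_t$ count the vertices of color $(\omega_1,\dots,\omega_t)$ on the induced path of $Q_t$, with $Z_0=1$. Given $\omega_1,\dots,\omega_t$, the value $Z_{t+1}$ counts the visits of $Z_t$ fixed paths of $Q_1$ to $\omega_{t+1}$.

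By (ii), $(Z_t)$ is a nonnegative martingale. By the maximal inequality, it ever exceeds $J$ with probability at most $1/J$. By (iii), from any value in $\{1,\dots,J\}$ it drops to 0 with probability at least $\mu$, and it then stays at 0. Hence $\Pr[Z_\Delta>0]\leq1/J+(1-\mu)^\Delta\leq2/J$.
\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Take the colored DAG $Q$ of Lemma~\ref{lem:colors} with $J=\lceil4m/\varepsilon\rceil$. There is a resource $\ell_\omega$ for each color $\omega$, and one more resource $\ell_0$. The task is the disjoint union of $p$ branches. The branch of $\omega$ is the series composition of
\begin{itemize}
\item a head probe with two requests to $\ell_0$;
\item a copy of $Q$, in which each vertex of color $\omega'$ is a probe with two requests to $\ell_{\omega'}$;
\item a gate on $\ell_\omega$.
\end{itemize}
Let $S$ be the total WCET of the probes, and let $K=S+1>2p$. Then $pK\leq C\leq(p+1)K$.

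Suppose that a complete path of $Q$ visits each color once, in the order $\omega_1,\dots,\omega_p$. In the branch of $\omega_h$, let $Y_h$ be the gate and $z_{h,0}$ the head probe. For $1\leq j<h$, let $z_{h,j}$ be the copy of the $j$th vertex of the path. This is a relay of length $p$. By Lemma~\ref{lem:relay}, some behavior has response time at least $pK\geq(1-\varepsilon)C$ in every FIFO schedule. In particular, $B^{\mathrm{path}}\geq(1-\varepsilon)C$.

In the other case, a complete path $\lambda$ of the task uses at most $2p/J+1$ of the resources $\ell_\omega$. In a unit task, the first two terms of (\ref{eq:path}) add up to the number of all requests to the resources that $\lambda$ uses. Therefore
\[
B^{\mathrm{path}}\leq\Big(\frac{2p}{J}+1\Big)K+S+\frac Cm\leq\frac{4C}{J}+\frac Cm\leq(1+\varepsilon)\frac Cm .
\]
This is case (b) of $\textsc{Gap}(m,\varepsilon)$. The same gap holds for $B^{\mathrm{path}}$, and $\varepsilon$ is arbitrary, so the second statement follows.
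\end{proof}

\section{Discussions}
\label{sec:discussions}
All results above concern the worst case. They are consistent with the gains that path enumeration achieves on random tasks~\cite{Yang20}. They show that a nontrivial guarantee of precision requires a restricted class of tasks or a different kind of protocol.

Work conservation is essential to Theorem~\ref{thm:universal}. Consider $\mathcal S(F,K,K)$ with $K=4p^2$, under a protocol that admits only one job at a time. The probes of an admitted job finish within $2p^2$ time units, and its gates within another $K$. So $R\leq3K$ for every $F$. For the identity relation, every work-conserving protocol has $R>nK/4$ by Lemma~\ref{lem:slow}. On these systems, deliberate idling thus makes the response time both short and easy to bound. Fixing the order of critical sections offline, as in~\cite{Chen18}, is another way to leave the scope of the theorem.

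Adding processors does not remove the slow executions of Sections~\ref{sec:fifo} and~\ref{sec:sp}, because Lemma~\ref{lem:relay} holds on every platform with at least two. This matters for partitioning heuristics that enlarge a cluster until a test succeeds. Under FIFO lock queues, it is NP-hard to tell whether two processors suffice for a heavy task or no number of processors does.

Some cases remain open. Theorem~\ref{thm:universal} covers all work-conserving protocols but uses large platforms. Theorems~\ref{thm:fifo} and~\ref{thm:sp} cover small platforms but rely on suspension and FIFO queues. They do not settle spin locks on a fixed number of processors, series-parallel tasks with few resources, or tasks that consist of a single parallel loop.

\section{Related Work}
\label{sec:related}
Brandenburg~\cite{Brandenburg19} surveys multiprocessor real-time locking. For parallel tasks under federated scheduling, Dinh et al.~\cite{Dinh18} and Jiang et al.~\cite{Jiang20} analyzed spin locks, Jiang et al.~\cite{Jiang19} analyzed semaphores, and Yang et al.~\cite{Yang20} analyzed remote execution. These papers prove that their bounds are safe and evaluate them experimentally. The present paper concerns the distance between such bounds and the true WCRT.

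Wieder and Brandenburg~\cite{Wieder14} proved that exact blocking analysis is NP-hard for nested FIFO- and priority-ordered locks. Han et al.~\cite{Han18} proved that their path-based bound for DAG tasks on typed processors is strongly NP-hard to compute. Eisenbrand and Rothvo{\ss}~\cite{Eisenbrand08} proved hardness of uniprocessor response-time computation, by a reduction based on the arithmetic of the periods. Our reductions use no nesting, and the periods play no role. The hardness of finding a \emph{best} order of critical sections, or of operations on dedicated machines, is studied in~\cite{Chen18,Mastrolilli11,Guruswami26}. That is a different question from evaluating the \emph{worst} execution of a given protocol.

Several ideas in the proofs come from earlier work. Graham~\cite{Graham69} showed that shorter executions can lengthen a schedule, and Blasgen et al.~\cite{Blasgen79} described convoys at locks. Short operations that must wait for long ones drive the job-shop lower bounds in~\cite{Feige02,Mastrolilli11}. Lemma~\ref{lem:product} follows~\cite{Chalermsook13}. Lemma~\ref{lem:colors} combines the set system of~\cite{Lund94} with recursive substitution, in the spirit of~\cite{Halperin03,Couetoux17}. The pairwise independent hashing in Lemma~\ref{lem:hash} and the random decoding of lists in Lemma~\ref{lem:sound} are standard.

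\section{Conclusion}
\label{sec:conclusion}
This paper has shown that the concrete DAG does not make blocking analysis precise in the worst case. Unless $\mathrm P=\mathrm{NP}$, no work-conserving protocol admits a polynomial-time analysis with ratio $n^{1-\varepsilon}$ for two tasks on a large platform. For one task on a fixed number $m$ of processors under DPCP-p with FIFO lock queues, the best polynomial-time ratio is $m$, which the total WCET already attains. Protocols that idle in a controlled way, and that can be analyzed with a proven precision, are a natural subject for further study.

\begin{thebibliography}{99}
\bibitem{Arora98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem{Blasgen79} M.~Blasgen, J.~Gray, M.~Mitoma, and T.~Price. The convoy phenomenon. \emph{ACM SIGOPS Oper. Syst. Rev.}, 13(2), 1979.
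\bibitem{Brandenburg13} B.~B. Brandenburg. Improved analysis and evaluation of real-time semaphore protocols for P-FP scheduling. In \emph{RTAS}, 2013.
\bibitem{Brandenburg19} B.~B. Brandenburg. Multiprocessor real-time locking protocols: A systematic review. arXiv:1909.09600, 2019.
\bibitem{Chalermsook13} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In \emph{SODA}, 2013.
\bibitem{Chen18} J.-J. Chen, G.~von~der Br\"uggen, J.~Shi, and N.~Ueter. Dependency graph approach for multiprocessor real-time synchronization. In \emph{RTSS}, 2018.
\bibitem{Couetoux17} B.~Cou\"etoux, E.~Nakache, and Y.~Vax\`es. The maximum labeled path problem. \emph{Algorithmica}, 78, 2017.
\bibitem{Dinh18} S.~Dinh, J.~Li, K.~Agrawal, C.~Gill, and C.~Lu. Blocking analysis for spin locks in real-time parallel tasks. \emph{IEEE Trans. Parallel Distrib. Syst.}, 29(4), 2018.
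\bibitem{Dinur11} I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz, and S.~Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. \emph{Comput. Complexity}, 20(3), 2011.
\bibitem{Dinur15} I.~Dinur, P.~Harsha, and G.~Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In \emph{STOC}, 2015. Numbering as in arXiv:1505.06362.
\bibitem{Eisenbrand08} F.~Eisenbrand and T.~Rothvo{\ss}. Static-priority real-time scheduling: Response time computation is NP-hard. In \emph{RTSS}, 2008.
\bibitem{Feige02} U.~Feige and C.~Scheideler. Improved bounds for acyclic job shop scheduling. \emph{Combinatorica}, 22(3), 2002.
\bibitem{Graham69} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.}, 17(2), 1969.
\bibitem{Guruswami26} V.~Guruswami, X.~Ren, and S.~Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
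\bibitem{Halperin03} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, 2003.
\bibitem{Han18} M.~Han, N.~Guan, J.~Sun, Q.~He, Q.~Deng, and W.~Liu. Response time bounds for typed DAG parallel tasks on heterogeneous multi-cores. arXiv:1809.07689, 2018.
\bibitem{Jiang20} X.~Jiang, N.~Guan, H.~Du, W.~Liu, and W.~Yi. On the analysis of parallel real-time tasks with spin locks. arXiv:2003.08233, 2020.
\bibitem{Jiang19} X.~Jiang, N.~Guan, W.~Liu, and M.~Yang. Scheduling and analysis of parallel real-time tasks with semaphores. In \emph{DAC}, 2019.
\bibitem{Li14} J.~Li, J.-J. Chen, K.~Agrawal, C.~Lu, C.~Gill, and A.~Saifullah. Analysis of federated and global scheduling for parallel real-time tasks. In \emph{ECRTS}, 2014.
\bibitem{Lund94} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41(5), 1994.
\bibitem{Mastrolilli11} M.~Mastrolilli and O.~Svensson. Hardness of approximating flow and job shop scheduling problems. \emph{J. ACM}, 58(5), 2011.
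\bibitem{Rajkumar88} R.~Rajkumar, L.~Sha, and J.~P. Lehoczky. Real-time synchronization protocols for multiprocessors. In \emph{RTSS}, 1988.
\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{Wieder14} A.~Wieder and B.~B. Brandenburg. On the complexity of worst-case blocking analysis of nested critical sections. In \emph{RTSS}, 2014.
\bibitem{Yang20} M.~Yang, Z.~Chen, X.~Jiang, N.~Guan, and H.~Lei. DPCP-p: A distributed locking protocol for parallel real-time tasks. In \emph{DAC}, 2020. arXiv:2007.00706.
\bibitem{Zuckerman07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.
\end{thebibliography}

\end{document}
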